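# Least Squares Model Averaging along the Sample Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when the asymptotic optimality of Hansen's (2007) Mallows model average (MMA) estimator holds almost surely, and not only in probability. We keep his setting: a random sample, homoskedastic errors, nested models, a fixed grid of weights, and an arbitrary distribution for the regressors. Let $\xi_n$ be the smallest risk of a model average. With sub-Gaussian errors, MMA is almost surely optimal if $\xi_n/\log\log n\to\infty$. With $p>2$ bounded conditional moments, it is almost surely optimal if $\xi_n\ge r_n$ for a nondecreasing sequence with $\sum n^{-1}r_n^{1-p/2}<\infty$. Both conditions are sharp for all estimators: no constant multiple of $\log\log n$ suffices in the first, and no regularly growing sequence with a divergent series suffices in the second. For normal errors with known variance $\sigma^2$ and $\xi_n=o(\log\log n)$, we find the exact minimax excess loss along the path. It is $2\sigma^2\log\log n$ for model selection and $\frac12\sigma^2\log\log n$ for averages of two models, and no estimator improves on the latter.

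## 1 Introduction

This paper determines how far the optimality theorem for Mallows model averaging can be strengthened from a single sample size to a whole sample path. Hansen (2007), building on Li (1987), showed that the loss of the MMA estimator, divided by the smallest loss on a grid of weights, tends to one in probability whenever the oracle risk $\xi_n$ diverges. This allows a researcher who re-estimates as data arrive to be far from optimal infinitely often. It also gives no guarantee when the data determine the sample size. Almost sure convergence would remove both concerns.

Hansen's theorem has been extended to continuous weights and non-nested models by Wan, Zhang and Zou (2010), Zhang (2021), Peng, Li and Yang (2023) and Peng (2025). These results concern a deterministic sample size. So do the deviation bounds for selection and aggregation of Kneip (1994), Baraud (2000), Bellec (2018) and Peng (2026). Such bounds give almost sure statements when summed over $n$. With exponential bounds this requires $\xi_n$ to dominate $\log n$, and with moment bounds it requires a power of $n$. Almost sure optimality is also known for bandwidth selection under conditions on the design (Härdle and Marron (1985)).

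There is a separate literature on sample paths. Hannan and Quinn (1979) found that a penalty of order $\log\log n$ gives strongly consistent selection of a finite true order. Lai and Wei (1982) bounded least squares errors by summing the leverages of successive observations, a device we also use. Giné and Mason (1998) proved a law of the iterated logarithm for scalar self-normalized sums. Iterated-logarithm costs in sequential testing and estimation appear in Farrell (1964), van der Pas and Grünwald (2018) and Duchi and Haque (2024). These costs do not settle our question, because Hansen's benchmark is a realized loss and shares the estimator's fluctuations. Our lower bounds are closer in spirit to the conflict between AIC and BIC described by Yang (2005).

We make three contributions. First, we give conditions for almost sure optimality in which $\log n$ replaces the $n$ that arises from summing deviation bounds. The gain comes from random sampling alone. Second, we show that no estimator can work under weaker growth conditions. In particular, Hansen's assumptions do not permit almost sure optimality by any method. Third, for normal errors and oracle risk below the threshold, we find the exact size of the unavoidable excess loss.

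The results have limitations. Like Hansen's, they concern in-sample loss and homoskedastic errors, and the upper bounds use a fixed grid. The lower bound for finite moments is a worst case, built from extreme leverages and an error distribution that varies with the regressors.

Section 2 sets out the model. Section 3 gives the sufficient conditions, Section 4 the lower bounds, and Section 5 the exact constant. The Appendix contains the proofs.

## 2 Model and Estimator

Let $(y_i,x_i)$, $i\ge1$, be i.i.d., with $x_i=(x_{1i},x_{2i},\dots)$ and

$$y_i=\mu_i+e_i,\qquad \mu_i=\sum_{j\ge1}\theta_jx_{ji},\qquad E(e_i\mid x_i)=0,\qquad E(e_i^2\mid x_i)=\sigma^2>0. \tag{1}$$

As part of (1), $E\mu_i^2<\infty$ and the series converges in mean square. The vectors $Y,\mu,e$ collect the first $n$ observations.

Model $m$ contains the first $k_m$ regressors, where $0\le k_1<k_2<\cdots$. We call $k_m$ its order. The candidates are $m\le M_n$, where $M_n$ may depend on the regressors and the largest design matrix has full column rank. Let $P_m$ be the projection for model $m$, and write

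$$b_m=(I-P_m)\mu,\qquad a_m=\|b_m\|^2,\qquad RSS_m=\|(I-P_m)Y\|^2 .$$

For $W$ in the unit simplex $\mathcal H_n$, the model average is $\hat\mu(W)=\sum_m w_mP_mY$ and its loss is $L_n(W)=\|\hat\mu(W)-\mu\|^2$. By Lemma 2 of Hansen (2007), its risk given the regressors is

$$R_n(W)=\sum_{m,l}w_mw_l\left(a_{\max(m,l)}+\sigma^2k_{\min(m,l)}\right). \tag{2}$$

Let $\xi_n=\min_{\mathcal H_n}R_n(W)$, and let $R_{n,m}=a_m+\sigma^2k_m$ be the risk of model $m$. If $m$ is a median of $W$, then (2) gives $R_n(W)\ge R_{n,m}/4$. Hence

$$\xi_n\le\min_mR_{n,m}\le4\xi_n. \tag{3}$$

Fix $N\ge1$ and let $\mathcal H_n(N)$ contain the weight vectors whose entries are multiples of $1/N$. The MMA weight vector $\hat W_N$ minimizes

$$C_n(W)=\|Y-\hat\mu(W)\|^2+2\sigma^2\sum_mw_mk_m \tag{4}$$

over this set. Write $L_n^*(N)=\min_{\mathcal H_n(N)}L_n(W)$. The case $N=1$ is model selection, and $L_n^*(N)\le L_n^*(1)$. Hansen proved that $L_n(\hat W_N)/L_n^*(N)\to_p1$ if $\xi_n\to\infty$ almost surely and the errors have $4(N+1)$ bounded conditional moments.

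By an *estimator* we mean any sequence of measurable functions $\hat\mu_n$ of the first $n$ observations. We call it *pathwise optimal* if

$$\limsup_{n\to\infty}\frac{\|\hat\mu_n-\mu\|^2}{L_n^*(N)}\le1\quad\text{almost surely.} \tag{5}$$

The same bound then holds along any diverging sequence of random sample sizes. We write $\ell_n=\log\log n$.

## 3 Almost Sure Optimality

Let $r_n>0$ be a nondecreasing deterministic sequence. We use either of two conditions, each with a finite constant $\kappa$.

**(A)** $E(\exp(e_i^2/\kappa)\mid x_i)\le2$, and $r_n/\ell_n\to\infty$.

**(B)** $E(|e_i|^p\mid x_i)\le\kappa$ for some $p>2$, and $\sum_n n^{-1}r_n^{1-p/2}<\infty$.

Let $z_i=(z_{1i},z_{2i},\dots)$ be any measurable function of $x_i$. Let $\Pi_{k,n}$ project on the span of the first $k$ of these variables in the sample of size $n$, and let $q_{k,n}=e'\Pi_{k,n}e$. For given $k$, the leverage $h_{i,n}$ is the $i$th diagonal entry of $\Pi_{k,n}$.

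**Lemma 1** *The sum $\Lambda_{k,n}=\sum_{t=n+1}^{2n}h_{t,t}$ satisfies $E\exp(\Lambda_{k,n})\le\exp(2k)$.*

A projection changes substantially only when leverage accumulates. Lemma 1 shows that this happens $O(k)$ times while the sample doubles, whatever the distribution of the regressors. It leads to a strong law that is uniform in the order.

**Theorem 1** *Under (1) and either (A) or (B),*

$$\sup_{k\ge0}\frac{|q_{k,n}-\sigma^2\operatorname{tr}\Pi_{k,n}|}{\max(k,r_n)}\to0\quad\text{almost surely.}$$

**Theorem 2** *Assume (1) and either (A) or (B). If almost surely $\xi_n\ge r_n$ for all large $n$, then for each fixed $N$,*

$$L_n(\hat W_N)/L_n^*(N)\to1\quad\text{almost surely.}$$

*The same holds if $\sigma^2$ in (4) is replaced by a strongly consistent estimate, such as $RSS_m/(n-k_m)$ with $k_m\to\infty$ and $k_m/n\to0$.*

For sub-Gaussian errors it is enough that $\xi_n/\ell_n\to\infty$ almost surely, because an almost surely divergent sequence eventually exceeds some divergent deterministic sequence. If $\xi_n$ grows like a power of $n$, any $p>2$ suffices. If $\xi_n\ge(\log n)^a$, condition (B) requires $a>2/(p-2)$. Under Hansen's moment assumption this is $a>1/(2N+1)$.

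Random sampling is essential here, although Li's theorem does not need it.

**Proposition 1** *There are nonrandom regressors, with $\mu_i=1$ and i.i.d. $N(0,1)$ errors, for which $\liminf\xi_n/\log n>0$ and MMA is not pathwise optimal for any $N$.*

## 4 Lower Bounds

In this section $\sigma^2=1$ is known, and the candidates are all orders $0,1,2,\dots$ for which the design has full rank. We compare with the best single model. The bounds therefore also hold against the best average on any grid, or on the whole simplex.

Say that $r_n$ *grows regularly* if, for some $a,b>0$, the ratio $r_n/(\log n)^a$ is eventually nondecreasing and $r_n=O((\log n)^b)$.

**Theorem 3** *Let $p>2$, and let $r_n$ grow regularly with $\sum_nn^{-1}r_n^{1-p/2}=\infty$. For every estimator there is a distribution satisfying (1), with $E(|e_i|^p\mid x_i)$ bounded, under which almost surely $\xi_n\ge r_n$ for all large $n$ and*

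$$\limsup_{n\to\infty}\|\hat\mu_n-\mu\|^2/L_n^*(1)=\infty .$$

Thus the series in (B) is an exact test among regularly growing sequences. For instance, the assumption $\xi_n\ge\log n$ makes MMA pathwise optimal when $p>4$, and guarantees this for no estimator when $p=4$.

The next result treats (A). Let $w_N=\lceil N/2\rceil/N$.

**Theorem 4** *Let all $x_{ji}$ and $e_i$ be independent $N(0,1)$, and let $0\le c<\infty$. There is a probability distribution on square-summable sequences $\theta$ with the following property. For every estimator and almost every $\theta$, almost surely $\xi_n\to\infty$, $\xi_n/\ell_n\to c$, and*

$$\limsup_{n\to\infty}\frac{\|\hat\mu_n-\mu\|^2-L_n^*(1)}{\ell_n}\ge2w^2,\qquad \limsup_{n\to\infty}\frac{\|\hat\mu_n-\mu\|^2}{L_n^*(1)}\ge1+\frac{2w^2}{c}, \tag{6}$$

*where $w=1/2$ and the last bound is infinite if $c=0$. For a model average with data-dependent weights in $\mathcal H_n(N)$, (6) holds with $w=w_N$. For MMA with any fixed $N$, it holds with $w=1$.*

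In the example, small coefficients become relevant at unknown sample sizes. Until one does, its $t$-statistic makes occasional excursions to about $\sqrt{2\ell_n}$. An estimator must either react to these excursions or react late to the real coefficient. The oracle need do neither.

## 5 The Smallest Excess Loss

Averaging can divide the cost between these two mistakes. Fix $\omega\ge100$ and put $\tau=2(1-5/\sqrt\omega)^{-2}$. Let $\hat m$ minimize $RSS_m+\omega\sigma^2k_m$. In the manner of Lepski (1990), let $\check m$ be the smallest $m$ such that

$$RSS_m-RSS_{\hat m}\le\tau\sigma^2\ell_n .$$

Let $\tilde W_N\in\mathcal H_n(N)$ put weight $w_N$ on $\hat m$ and $1-w_N$ on $\check m$.

**Theorem 5** *Assume (1), that $e_i$ is normal given $x_i$ with $\sigma^2$ known, and that $\xi_n/\ell_n\to0$ almost surely. Then*

$$\limsup_{n\to\infty}\frac{L_n(\tilde W_N)-L_n^*(N)}{\sigma^2\ell_n}\le\tau w_N^2\quad\text{almost surely.}$$

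Since $\tau\to2$ as $\omega\to\infty$, this matches Theorem 4 with $c=0$. Over the class in Theorem 5, the minimax value of the limit superior among rules with weights in $\mathcal H_n(N)$ is therefore

$$2w_N^2=\begin{cases}\tfrac12,&N\text{ even},\\[2pt] \tfrac12(1+1/N)^2,&N\text{ odd}.\end{cases}$$

The value for model selection is 2, and the worst-case value for MMA is at least 2 on every grid. Equally weighted averages of two models come arbitrarily close to $1/2$, and no estimator of any form goes below it.

## 6 Appendix

We set $\sigma^2=1$. The positive constants $C$ and $c_0$ may change from line to line, and $\|A\|_F$ is the Frobenius norm. We use three known inequalities.

* **Etemadi (1985).** Partial sums $S_t$ of independent random vectors satisfy $P(\max_t\|S_t\|\ge3x)\le3\max_tP(\|S_t\|\ge x)$.
* **Rudelson and Vershynin (2013, Theorem 2.1).** If $f$ has independent, centered, unit-variance, uniformly sub-Gaussian entries, and $A$ has operator norm at most one, then $P(|\,\|Af\|-\|A\|_F|>x)\le2\exp(-c_0x^2)$.
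* **Talagrand (1996), in Bernstein form.** Let $Z$ be the norm of a sum of independent centered vectors, each of norm at most $B$, and let the sum have covariance at most $I$. Then $P(|Z-EZ|>x)\le C\exp\{-c_0x^2/(1+B\,EZ+Bx)\}$.

**Proof of Lemma 1.** Let $\mathcal E_t$ be the $\sigma$-field of events in $z_1,z_2,\dots$ that are invariant under permutations of the first $t$ observations. For $u>t$, the variable $h_{u,u}$ is $\mathcal E_t$-measurable. By exchangeability,

$$E(h_{t,t}\mid\mathcal E_t)=t^{-1}\operatorname{tr}\Pi_{k,t}\le k/t .$$

Since $\exp(h)\le1+2h$ on $[0,1]$, conditioning successively on $\mathcal E_{n+1},\dots,\mathcal E_{2n}$ gives $E\exp(\Lambda_{k,n})\le\prod_{t=n+1}^{2n}(1+2k/t)\le\exp(2k)$. ∎

**Proof of Theorem 1.** *Step 1: Blocks.* Fix $k$, $n$ and $0<\eta\le1/2$, and condition on the regressors. With $z_i$ cut to its first $k$ entries,

$$h_{i,t}=\sup_\beta\ (z_i'\beta)^2\Big/\sum_{u\le t}(z_u'\beta)^2\qquad(0/0=0),$$

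so $h_{i,t}$ is nonincreasing in $t$. Divide $\{n+1,\dots,2n\}$ greedily into intervals $[a,b]$ with $\sum_{a<t\le b}h_{t,t}\le\eta$. There are at most $1+\Lambda_{k,n}/\eta$ intervals.

For one interval, take a matrix whose columns are an orthonormal basis of the range of $\Pi_{k,b}$, and call its rows $v_i'$. Put $S_t=\sum_{i\le t}v_ie_i$ and $G_t=\sum_{i\le t}v_iv_i'$. For $a\le t\le b$ we have $G_t\le I$ and $\operatorname{tr}(I-G_t)=\sum_{t<i\le b}h_{i,b}\le\eta$. Hence the rank is constant on the interval, $q_{k,t}=S_t'G_t^{-1}S_t$, and

$$\|S_t\|^2\le q_{k,t}\le\|S_t\|^2/(1-\eta). \tag{7}$$

Let $\bar h_i=h_{i,\max(i,n)}$ for $i\le2n$. Call a matrix $A$ admissible if its operator norm is at most one, $\|A\|_F^2\le k$, and its $i$th column has squared length at most $\bar h_i$. Both $S_b$ and $S_b-S_t$ have the form $Ae$ with $A$ admissible. For the first, $\|A\|_F^2$ is the rank. For the second, it is at most $\eta$.

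Suppose that a vector $f$ with independent entries satisfies

$$P\big(|\,\|Af\|-\|A\|_F|>x\big)\le\psi\quad\text{for all admissible }A. \tag{8}$$

Apply (7) to $f$, and Etemadi's inequality to the sums $S_b-S_t$. Outside an event of probability $4(1+\Lambda_{k,n}/\eta)\psi$,

$$\max_{n<t\le2n}\Big|\,\|\Pi_{k,t}f\|-\sqrt{\operatorname{tr}\Pi_{k,t}}\,\Big|\le\eta\sqrt k+8(x+1). \tag{9}$$

Here $\Pi_{k,t}$ acts on the first $t$ entries of $f$.

*Step 2: One doubling of the sample.* We claim that for each $\epsilon>0$, uniformly in $n$, $K\ge1$ and $k\le K$,

$$P\Big(\max_{n<t\le2n}|q_{k,t}-\operatorname{tr}\Pi_{k,t}|>\epsilon K\Big)\le\begin{cases}C\exp(-c_0K)&\text{under (A)},\\ CK^{1-p/2}&\text{under (B)}.\end{cases} \tag{10}$$

We may assume that $K$ is large. It suffices to bound the left side of (9), for $f=e$, by an absolute multiple of $\eta\sqrt K$, where $\eta$ is small and fixed. By Lemma 1, $\Lambda_{k,n}\le3K$ except with probability $\exp(-K)$. Condition on such regressors, so that $\sum\bar h_i\le4K$.

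Under (A), (8) holds with $x=\eta\sqrt K$ and $\psi=2\exp(-c_0K)$, which proves the claim.

Under (B) we use a truncation of Fuk–Nagaev type, as in Einmahl and Li (2008). Choose $1/p<\beta<1/2$ and let $B=K^\beta$. Write $e=f+g-Eg$, where $g_i=e_i1(\bar h_i^{1/2}|e_i|>B)$.

The expected number of nonzero $g_i$ is at most $\kappa B^{-p}\sum\bar h_i^{p/2}\le4\kappa K^{1-p\beta}$. Choose an integer $Q$ with $Q(p\beta-1)\ge p/2-1$. By independence, $Q$ or more of the $g_i$ are nonzero with probability at most $CK^{1-p/2}$. By Markov's inequality, the event $\max_i\bar h_i^{1/2}|e_i|>\eta\sqrt K/Q$ obeys the same bound. Outside these two events,

$$\max_t\|\Pi_{k,t}g\|\le\sum_i\bar h_i^{1/2}|g_i|\le\eta\sqrt K .$$

Also $\|Eg\|^2\le\kappa^2B^{2-2p}\sum\bar h_i^{p-1}=o(K)$.

The $f_i$ are independent and centered, with variances between $1-2\kappa B^{2-p}$ and 1. For admissible $A$, let $Z=\|Af\|$. Then $EZ^2=\|A\|_F^2-o(K)$, and the summands of $Af$ have norm at most $2B$. Integrating Talagrand's inequality gives $\operatorname{var}Z\le CB\sqrt K=o(K)$, so $EZ=\|A\|_F+o(\sqrt K)$. A second application gives (8) with $x=\eta\sqrt K$ and $\psi=C\exp(-c_0K^{1/2-\beta})$. Now (9) and the bounds on $g$ prove (10).

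*Step 3: Summation.* Both $q_{k,t}$ and $\operatorname{tr}\Pi_{k,t}$ are nondecreasing in $k$, and the trace has increments at most one. Applying (10) to $O(1/\epsilon)$ values of $k$ therefore extends it to the maximum over $k\le K$. Take $n=2^j$ and sum over $K=2^ir_n$, $i\ge0$. The total is at most $C\exp(-c_0r_{2^j})$ under (A) and $Cr_{2^j}^{1-p/2}$ under (B). Each is summable in $j$, the latter by Cauchy condensation. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Theorem 2.** Write $q_m=e'P_me$. Let $q_m^+$ be the same quadratic form after $\mu$ is added to the regressors of model $m$. Then

$$(e'b_m)^2=a_m(q_m^+-q_m). \tag{11}$$

Apply Theorem 1 to $z_i=x_i$ and to $z_i=(\mu_i,x_i)$. The ranks differ by at most one, and eventually $R_{n,m}\ge\max(k_m,r_n)$. Thus, almost surely,

$$\max_m\frac{|q_m-k_m|+|e'b_m|}{R_{n,m}}\to0 .$$

For $m\le l$, direct calculation gives

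$$(P_mY-\mu)'(P_lY-\mu)=q_m+a_l-e'b_m+e'b_l .$$

If (4) is computed with $\hat\sigma^2$, then

$$C_n(W)-e'e-L_n(W)=2\sum_mw_m(e'b_m-q_m+\hat\sigma^2k_m).$$

On $\mathcal H_n(N)$, (2) implies $R_{n,m}\le N^2R_n(W)$ whenever $w_m>0$. Hence $L_n(W)/R_n(W)$ and $(C_n(W)-e'e)/R_n(W)$ tend to one almost surely, uniformly on the grid. This proves optimality.

For the stated variance estimate, $|\sqrt{RSS_m}-\|e\||\le\sqrt{q_m}+\sqrt{a_m}$. Theorem 1 with $r_n=\sqrt n$ gives $q_m=o(n)$. The strong law and mean-square convergence in (1) give $a_m=o(n)$ and $e'e/n\to1$. ∎

**Proof of Proposition 1.** We first record a property of MMA when all orders are candidates. Let $u_1,u_2,\dots$ be the Gram–Schmidt orthonormalization of the regressors, let $\hat y_j=u_j'Y$, and let $\lambda_j$ be the total weight on models containing regressor $j$. Then $u_j'\hat\mu(W)=\lambda_j\hat y_j$, and $C_n(W)$ equals $\sum_j\{(1-\lambda_j)^2\hat y_j^2+2\lambda_j\}$ plus a constant. It follows that

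$$\hat y_d^2>2N^2(d+1)\ \text{ and }\ \hat y_{d+1}^2>2N^2\quad\Longrightarrow\quad\text{MMA has }\lambda_{d+1}=1. \tag{12}$$

Indeed, raising $\lambda_1,\dots,\lambda_{d+1}$ to one lowers $C_n$ by at least $\hat y_d^2/N^2-2(d+1)$ if $\lambda_d<1$, and by at least $\hat y_{d+1}^2/N^2-2$ if $\lambda_d=1>\lambda_{d+1}$.

Divide the observations into consecutive blocks of lengths $2^s$, $s\ge1$. Let $x_{2s-1,i}$ indicate block $s$, and let $x_{2s,i}=i!\,x_{2s-1,i}$. If $n$ is in block $s\ge2$, every model has risk at least $\min(2^{s-1},2s-3)$. By (3), $\liminf\xi_n/\log n>0$.

Consider $n$ in the second half of block $s$. Order $2s-1$ has no bias, and the distance from $u_{2s}$ to the last coordinate vector tends to zero. Normal tail bounds and Borel–Cantelli give, almost surely,

$$\hat y_{2s-1}^2\ge c_0n,\qquad \hat y_{2s}=e_n+o(\sqrt{\log n}),$$

and a loss of at most $C\log n$ for order $2s-1$. Infinitely many such $n$ have $e_n^2>\log n$. At these $n$, (12) shows that MMA selects order $2s$. Its loss then exceeds that of order $2s-1$ by $\hat y_{2s}^2\ge\frac12\log n$. ∎

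**Proof of Theorem 3.** We draw the distribution at random and prove the conclusion under the joint law. Fubini's theorem then supplies a fixed distribution.

*Step 1: Constants.* Let $J_s=8^s$, $t_s=2^{J_s}$ and $\rho_s=4\lceil r_{t_{s+3}}\rceil$. Regular growth gives $\rho_s\le C^s$ and $\sum_{u\le s}\rho_u\le C\rho_s$. By condensation, the numbers $v_s=J_s\rho_s^{1-p/2}$ have infinite sum. Define

$$\alpha_s=\frac{\min(v_s,1)}{\sum_{u\le s}\min(v_u,1)},\qquad K_s=(v_s/\alpha_s)^{2/p},\qquad T_s=\sqrt{K_s\rho_s},\qquad\pi_s=T_s^{-p}.$$

Then $\alpha_s\to0$, and $\sum\alpha_s=\infty$ by the Abel–Dini theorem. Also $K_s\to\infty$, $T_s\le C^s$ and $\rho_sJ_s\pi_s=\alpha_s$.

*Step 2: Construction.* For $s\ge s_0$, with $s_0$ large, an observation belongs to *stage* $s$ with probability $1/t_s$. Otherwise it has $x_i=0$ and a standard normal error. In stage $s$ the error is

$$e_i=(1-2T_s^{2-p})^{1/2}g_i+T_s\zeta_i .$$

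Here $g_i$ is standard normal, and the independent variable $\zeta_i$ equals each of $\pm1$ with probability $\pi_s$ and is otherwise zero. The variance is one and the $p$th moment is bounded in $s$.

Independently of its error, a stage-$s$ observation receives a label. For each $1\le j\le\rho_s$, label $(j,0)$ has probability $1/(4\rho_s)$, and label $(j,l)$ has probability $2^{-l}t_s^{-2}$ for $1\le l\le J_s$. The remaining probability goes to a blank label.

The regressors are listed stage by stage. Those of stage $s$ begin with its indicator, which has coefficient one. They continue with $\rho_s$ further regressors, of which the $j$th equals $t_s^{3l}$ on label $(j,l)$ of that stage and zero elsewhere. Let $d_s$ be the number of regressors through stage $s$.

Each stage is independently given a *state*. With probability $1-\alpha_s$ the state is null, and the further regressors have coefficient zero. Each state $(j,l)$ with $l\ge1$ has probability $\pi_s$. It differs from the null state in two ways: regressor $j$ has coefficient $T_st_s^{-3l}$, and it is reset to zero on labels $(j,l')$ with $l'>l$. On stage $s$ we always have $1\le\mu_i\le1+T_s$. Since $\sum(1+T_s)^2/t_s<\infty$, (1) holds.

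Call $s$ *typical* if

* the number of stage-$s$ observations is in $[t_s/2,2t_s]$ at time $t_s^2$;
* this number is at least $t_s^4/2$ at time $t_s^5$;
* no later stage appears by time $t_s^5$.

By Borel–Cantelli, almost surely all large $s$ are typical. Likewise, for large $s$, the blank label and all labels $(j,0)$ of stages up to $s$ appear by time $t_s^2$. From then on, order $d_s$ is a candidate.

For $t_s^2\le n<t_{s+1}^2$, a model without the indicator of stage $s$ has $a_m\ge t_s/2$. Every other model has order at least $\rho_{s-1}\ge4r_n$. By (3), $\xi_n\ge r_n$ eventually.

*Step 3: An ambiguous observation.* Let $\mathcal G_s$ be generated by the stages of all observations, the errors outside the stages, and all states, labels and error variables of stages up to $s$. Condition on $\mathcal G_{s-1}$, with $s$ typical. Fix $(j,l)$ with $l\ge1$. Let $\nu$ be the first time that a stage-$s$ label $(j,l')$ with $l'\ge l$ appears. Let $E_{jl}$ be the event that $l'=l$ and $t_s^2\le\nu\le t_s^5$. Its conditional probability is at least $1/2-2/t_s-\exp(-t_s/2)$.

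Given labels in $E_{jl}$, consider two scenarios:

1. The state is null and $\zeta_\nu=1$.
2. The state is $(j,l)$ and $\zeta_\nu=0$.

Each has probability $(1-o(1))\pi_s$. The regressors through time $\nu$ are identical in the two scenarios. Given the other $\zeta_i$, the stage-$s$ responses through time $\nu$ are independent normals whose common variance tends to one. Their mean vectors under the two scenarios are at distance at most $t_s^{5/2}T_st_s^{-3}\to0$. The two laws of the data are therefore at total variation distance $o(1)$.

However, $\mu_\nu$ differs by $T_s$ between the scenarios. So the two conditional probabilities of the event $\|\hat\mu_\nu-\mu\|^2\ge T_s^2/4$ sum to at least $1-o(1)$.

Compare the estimator with order $d_{s-1}+1$ in scenario 1, and with order $d_s$ in scenario 2. The comparison model has no bias. Its loss splits into a part from stage $s$ and a part $q^{\rm old}$ from earlier stages. The first part has conditional mean at most $1+2T_s^2/t_s$ in scenario 1, and at most $\rho_s+1$ in scenario 2. Since $\nu$ depends only on stages and labels, $Eq^{\rm old}\le d_{s-1}\le C\rho_s$. Therefore

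$$V_{jl}=P\big(q^{\rm old}>K_s^{1/2}\rho_s\mid\mathcal G_{s-1}\big)\quad\text{satisfies}\quad EV_{jl}\le CK_s^{-1/2}.$$

*Step 4: Infinitely many failures.* Let $F_{jl}$ be the event that $s$ is typical, $E_{jl}$ and one of the scenarios occur, the estimator's loss at $\nu$ is at least $T_s^2/4$, and the comparison model's loss is at most $2K_s^{1/2}\rho_s$. For typical $s$, Step 3 and Markov's inequality give, uniformly in $(j,l)$,

$$P(F_{jl}\mid\mathcal G_{s-1})\ge\pi_s\{1/2-o(1)-2V_{jl}\}.$$

Two different events $F_{jl}$ can occur together only in the null state, with $\zeta=1$ at two different observations. This has probability at most $\pi_s^2$. Let $F_s\in\mathcal G_s$ be their union, and let $\bar V_s$ be the average of the $V_{jl}$. For large typical $s$, Bonferroni's inequality gives

$$P(F_s\mid\mathcal G_{s-1})\ge\alpha_s\max(1/3-2\bar V_s,\,0).$$

Since $\sum\alpha_s=\infty$ and $E\bar V_s\to0$, the partial sums of the right side diverge in probability. Being monotone, they diverge almost surely. By the conditional Borel–Cantelli lemma, $F_s$ occurs infinitely often. On $F_s$, for large $s$, the loss ratio is at least $K_s^{1/2}/8$ at some $n\ge t_s^2$. ∎

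**Proof of Theorem 4.** Probabilities refer to the joint law of $\theta$ and the data, and limits are taken as $s\to\infty$.

*Step 1: Construction.* Put $d_0=0$ and, for $s\ge1$,

$$t_s=\lceil\exp(\exp(s^2))\rceil,\quad d_s=2s+\lceil cs^2\rceil,\quad J_s=\lceil\exp(s^2)/s\rceil,\quad A_s=\sqrt2\,(s-\sqrt s).$$

Define inspection times $n_{s,i}=t_s^2s^{4i}$ for $1\le i\le J_s$. For large $s$ they lie in $[t_s^2,t_s^3]$. Note that $\ell_n\sim s^2$ throughout $[t_s,t_{s+1}^3]$.

Independently draw $I_s$ uniformly from $\{1,\dots,J_s\}$, and $\gamma_j\sim N(0,1/t_s)$ for $d_{s-1}<j\le d_s$. Set $\theta_j=\gamma_j$, except that

$$\theta_{d_s+1}=\gamma_{d_s+1}+\beta_s,\qquad\beta_s=A_s/\sqrt{n_{s,I_s}},\qquad s\ge1.$$

Then $E\sum\theta_j^2<\infty$. Apart from $\beta_s$, the coefficients beyond $d_s$ have expected sum of squares $O(s^2/t_{s+1})$. By Markov's inequality and Borel–Cantelli, their contribution to $\mu$ has norm tending to zero almost surely, uniformly in $n\le t_s^3$.

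Let $t_s^3\le n<t_{s+1}^3$. Using order $d_{s+1}+1$ gives $\xi_n\le d_{s+1}+2$ eventually. For a lower bound, note that eventually $\theta_{d_s}^2\ge t_s^{-3/2}$. Given $\theta$, the squared bias of order $d_s-1$ at time $t_s^3$ is $\sum_{j\ge d_s}\theta_j^2$ times a chi-square with $t_s^3-d_s+1$ degrees of freedom. It thus eventually exceeds $t_s$, and it is nondecreasing in $n$. By (2),

$$\xi_n\ge\min_{0\le v\le1}\{v^2t_s+(1-v)^2d_s\}\sim d_s .$$

Hence $\xi_n\sim d_s$, so $\xi_n\to\infty$ and $\xi_n/\ell_n\to c$.

*Step 2: The right time cannot be detected.* Drop the subscript $s$ on $d$, $A$, $I$, $J$ and $n_i$, and use the notation of (12). Let $\hat I$ be the first $i$ at which

$$u_{d+1}'\hat\mu_{n_i}\ge w(A-\sqrt s),$$

with $\hat I=\infty$ if there is none. We use a change of measure familiar from quickest detection (Lai (1998)). Condition on the regressors and on all the draws defining $\theta$ except $I$. Let $P_0$ be the law of the responses when $\beta_s$ is replaced by zero. Let $\mathcal L_i$ be the likelihood ratio of $I=i$ against $P_0$, based on the first $n_i$ responses. Under the joint law,

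$$\log\mathcal L_I=A^2/2+O_p(s)=s^2-2s^{3/2}+O_p(s).$$

The events $\{\hat I=i\}$ are disjoint, and each depends only on the first $n_i$ observations. With $B=\exp(s^2-s^{3/2})$,

$$P(\hat I=I)\le P(\mathcal L_I>B)+\frac BJ\,E\sum_iP_0(\hat I=i)\le o(1)+\frac BJ\to0 .$$

*Step 3: Both mistakes are costly.* Evaluate all quantities at time $\nu=n_{\min(\hat I,I)}$. Let $U=(u_1,\dots,u_d)$ and $q=\|U'e\|^2$.

If $\hat I<I$, then $\nu\le n_I/s^4$, so the bias of order $d$ has norm $o_p(1)$. Hence $L_\nu^*(1)\le q+o_p(1)$ and $u_{d+1}'(\hat\mu_\nu-\mu)\ge wA-o_p(s)$.

If $\hat I>I$, then $\nu=n_I$, a time independent of the errors. At this time the bias of order $d+1$ has norm $o_p(1)$, $u_{d+1}'\mu=A+o_p(1)$, and $\hat y_{d+1}=A+O_p(1)$. Hence $L_\nu^*(1)\le q+O_p(1)$. There are three cases.

* For a general estimator, $u_{d+1}'\hat\mu_\nu<A/2$.
* For grid weights, with probability tending to one, $\hat I>I$ implies $\lambda_{d+1}<w_N$. On the grid this forces $\lambda_{d+1}\le1-w_N$.
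* For MMA, $\hat y_d^2/d\to_p\infty$ at time $n_I$, so (12) gives $P(\hat I>I)\to0$.

In all cases,

$$|u_{d+1}'(\hat\mu_\nu-\mu)|\ge wA-o_p(s),\qquad L_\nu^*(1)\le q+O_p(1). \tag{13}$$

*Step 4: The cost cannot be recovered on the first $d$ coordinates.* Now condition on the regressors and on all the draws except $\gamma_1,\dots,\gamma_d$. At a fixed inspection time $n$, the vector $\phi=U'\mu$ has a normal prior whose covariance $\Sigma$ satisfies $\operatorname{tr}\Sigma^{-1}\le t_s\operatorname{tr}(X'X)^{-1}$. Here $X$ holds the first $d$ regressors. The posterior is $N(\bar\phi,V)$ with $V\le I_d$, and

$$E\|U'Y-\bar\phi\|^2=E\operatorname{tr}(I_d+\Sigma)^{-1}\le\frac{t_sd}{n-d-1}.$$

Summing over inspection times shows that $\|U'Y-\bar\phi\|^2=O_p(d/t_s)$ at time $\nu$.

Under this conditioning $\nu$ is a stopping time. So, given the data at $\nu$, the vector $g=\bar\phi-\phi$ is still $N(0,V)$. As $U'e=g+(U'Y-\bar\phi)$, we obtain $q=\|g\|^2+o_p(1)\le d+O_p(\sqrt d)$. The vector $h=U'\hat\mu_\nu-\bar\phi$ is fixed given these data and the conditioning variables. Thus, reading $0/0$ as zero,

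$$\|U'(\hat\mu_\nu-\mu)\|^2=\|g+h\|^2\ge\|g\|^2-\frac{(g'h)^2}{\|h\|^2}=q-O_p(1).$$

Combine this with (13) and $A^2\sim2\ell_\nu$. For each $\epsilon>0$, with probability tending to one,

$$\|\hat\mu_\nu-\mu\|^2-L_\nu^*(1)\ge(2w^2-\epsilon)\ell_\nu,\qquad L_\nu^*(1)\le(c+\epsilon)\ell_\nu .$$

Events whose probabilities tend to one occur infinitely often almost surely. This and Fubini's theorem give (6). ∎

**Proof of Theorem 5.** *Step 1: Transitions are rare.* Let $a(k,n)$ be the squared distance from $\mu$ to the span of the first $k$ regressors. It is nondecreasing in $n$, and it is at least the sum of the corresponding quantities for disjoint subsamples.

Call $(2^j,2^{j+1}]$ epoch $j$. On it, $\ell_n\sim\log j$. Say that the epoch is *transitional* if, for some $k\le\log j$,

$$a(k,2^{j+1})>1\quad\text{and}\quad a(k,2^j)<(\log j)^2 .$$

Fix $k$ and let $\pi_j=P(a(k,2^j)>1)$. Splitting the sample in half gives $\pi_{j+1}\ge2\pi_j-\pi_j^2$. Hence the $\pi_j$ below $1/2$ sum to at most $3/2$. If $j_0$ is the first index with $\pi_{j_0}\ge1/2$, then $a(k,2^{j_0+i})$ stochastically dominates a binomial$(2^i,1/2)$ variable. For $A\ge2$, Chebyshev's inequality shows that it is below $A$ with probability at most $4/2^i$ once $2^i\ge4A$.

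So the expected number of $j$ with $a(k,2^{j+1})>1$ and $a(k,2^j)<A$ is at most $C\log A$. The expected number of transitional epochs up to $J$ is therefore $O(\log J\log\log J)$. Consequently, almost surely,

$$\sum_{j\text{ transitional}}j^{-\gamma}<\infty\quad\text{for every }\gamma>0. \tag{14}$$

*Step 2: The noise.* Take $z_i=x_i$ or $z_i=(\mu_i,x_i)$. By Lemma 1 and Borel–Cantelli, almost surely $\Lambda_{k,2^j}\le3k+2\log j$ for all $k$ and all large $j$. Condition on the regressors. In (7), $\max_t\|S_t\|$ is a 1-Lipschitz function of $e$, with mean at most $2\sqrt k$ by Doob's inequality. Gaussian concentration, summed over the intervals and over $k$, gives

$$P\Big(\sqrt{(1-\eta)q_{k,n}}>3\sqrt k+\sqrt{2\gamma\log j}\ \text{ for some }k\text{ and some }n\text{ in epoch }j\Big)\le C_\eta\, j^{-\gamma}\log j .$$

This is summable over all epochs if $\gamma>1$. By (14), it is summable over transitional epochs if $\gamma>0$. As $\eta$ is arbitrary, almost surely

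$$\sqrt{q_{k,n}}\le4\sqrt k+\delta_n\quad\text{for all }k, \tag{15}$$

where $\delta_n^2\le(2+o(1))\ell_n$ in general and $\delta_n^2=o(\ell_n)$ along transitional epochs.

Since $RSS_m=e'e+a_m+2e'b_m-q_m$, equations (11) and (15) imply

$$|RSS_m-e'e-a_m|\le a_m/2+2q_m^+\le a_m/2+64(k_m+1)+4\delta_n^2. \tag{16}$$

By (3), some model $m^\circ$ has risk $o(\ell_n)$. Comparing its criterion with that of $\hat m$, and using $\omega\ge100$, gives

$$a_{\hat m}+k_{\hat m}\le C\delta_n^2+o(\ell_n). \tag{17}$$

*Step 3: Transitional epochs.* By (15) and (17), model $\hat m$ has loss $a_{\hat m}+q_{\hat m}=o(\ell_n)$. The distance from its fit to $\hat\mu(\tilde W_N)$ is at most $(1-w_N)\sqrt{\tau\ell_n}$. Since $1-w_N\le w_N$, we have $L_n(\tilde W_N)\le(\tau w_N^2+o(1))\ell_n$.

*Step 4: Other epochs.* Here every model up to $m^\circ$ has either $a_m\le1$ or $a_m\ge(\log j)^2$, and $m^\circ$ is eventually of the first kind. Let $m^*$ be the first model with $a_m\le1$, so that $k_{m^*}=o(\ell_n)$. By (16), (17) and the definition of $\check m$, both $a_{\hat m}$ and $a_{\check m}$ are $O(\ell_n)$. Hence $\hat m\ge\check m\ge m^*$.

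Let $D=RSS_{m^*}-RSS_{\hat m}=\|(P_{\hat m}-P_{m^*})Y\|^2$. The definition of $\hat m$ gives $k_{\hat m}\le k_{m^*}+D/\omega$. By (15),

$$\sqrt D\le1+\sqrt{q_{\hat m}}\le4\sqrt{D/\omega}+\sqrt{(2+o(1))\ell_n}.$$

Thus eventually $D\le\tau\ell_n$, and so $\check m=m^*$. The estimation error is then the orthogonal sum of $P_{m^*}e$ and $w_N(P_{\hat m}-P_{m^*})Y-b_{m^*}$, which gives

$$L_n(\tilde W_N)\le q_{m^*}+\big(w_N\sqrt{\tau\ell_n}+1\big)^2 .$$

It remains to show that $L_n^*(N)\ge q_{m^*}$. If $W$ puts no weight below $m^*$, then $P_{m^*}(\hat\mu(W)-\mu)=P_{m^*}e$, so $L_n(W)\ge q_{m^*}$. Otherwise that weight is at least $1/N$, and projecting by $P_{m^*}-P_{m^*-1}$ gives

$$\sqrt{L_n(W)}\ge N^{-1}\sqrt{(\log j)^2-1}-\sqrt{q_{m^*}}.$$

This eventually exceeds $\sqrt{q_{m^*}}$, because $q_{m^*}=O(\log j)$. ∎
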